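# The Value of a Duty Cycle in Price Competition with LTE-U and WiFi

Claude

*Autonomous unpublished manuscript*

**Abstract.** LTE-U shares an unlicensed band with WiFi by switching on and off. This wastes capacity compared with a fixed division of the band, and we ask whether a market ever benefits from it. We use the model of Wang and Berry with one incumbent, at least two WiFi entrants, equal spectral efficiencies, and a continuously differentiable convex congestion function $g$. We first show that every time-varying schedule is Pareto dominated by a static split, for all bandwidths and demands, if and only if $ug'(u)$ is a convex function of $g(u)$. We then find the largest possible advantage of switching. With concave demand, no schedule gives more than

$$1+\frac{\sqrt{21}}{9}\exp\Big(-\frac1{\sqrt3}\arctan\frac1{\sqrt{27}}\Big)\approx1.4562$$

times the social welfare of the best static split, and duty cycles approach this factor for suitable demand and congestion functions. Without concavity the factor is unbounded. We also show that for some convex $g$, LTE-U raises customer surplus, contrary to a claim in the original analysis.

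## I. Introduction

Cellular service providers (SPs) increasingly carry traffic on unlicensed spectrum, where they must coexist with WiFi. LTE-U does so with a duty cycle: it occupies a portion $\beta$ of the band for a fraction $\alpha$ of the time. The effect on WiFi performance has been studied extensively, e.g. [2], [3]. Wang and Berry [1] study the effect on prices and welfare.

In their model, an incumbent SP with licensed spectrum competes with entrants that have only WiFi. Customers minimize price plus time-averaged congestion. Because congestion is convex, switching is costly: a permanent transfer of the average bandwidth $\alpha\beta W$, out of an unlicensed band of width $W$, would lower congestion on both sides at any given loads. We call a permanent transfer a *static split*. This raises a question that [1] leaves open. *Once prices respond, can a duty cycle do better than every static split, and by how much?*

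It can, because switching also changes the shape of the WiFi congestion curve. If WiFi is nearly uncongested up to a threshold, the incumbent profits by serving few customers and pushing WiFi past that threshold. Short bursts of LTE-U make WiFi mildly congested at lower loads. The incumbent may then prefer to win many customers at a low price.

Our first result identifies the congestion functions for which switching is never useful. Static splits Pareto dominate time-varying schedules in every market exactly when $ug'(u)$ is convex in $g(u)$. Under this condition LTE-U never raises customer surplus. That conclusion is stated in [1, Thm. IV.2] for all convex congestion functions, and we show by example that it does not hold in such generality.

Our second result is quantitative. Over all concave demands and convex congestion functions, the supremum of the welfare ratio between a duty cycle and the best static split is $1.4562\ldots$. Schedules with more than two states do no better.

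Among related work, the model of competition with free spectrum is due to Nguyen et al. [4], building on pricing games such as [5]. The closest quantitative result is the tight $2/3$ efficiency bound for price competition with concave demand [6]. Applied to the split that gives the incumbent the whole band, it bounds our ratio by $3/2$. Our extremal demand modifies the standard flat-then-linear worst case for that bound. Schedules with equal $\alpha\beta$ are compared in [1, Sec. VI-B] for linear demand and congestion. Cournot competition with intermittently available spectrum is studied in [7], and duopoly with time-frequency priorities in [8]. The idea that raising latencies can improve an equilibrium appears in selfish routing [9]. We know of no earlier characterization or tight bound for the comparison made here.

Section II gives the model and Section III treats static splits. Section IV characterizes when they dominate. Section V determines the value of a duty cycle, Section VI gives a numerical example, and Section VII concludes. Proofs are in the appendices.

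## II. System Model

The incumbent has licensed bandwidth $B>0$. At least two entrants share unlicensed bandwidth $W>0$, and we put $C=B+W$. A mass $X$ of customers on bandwidth $b$ incurs congestion $g(X/b)$. The function $g:[0,\infty)\to[0,\infty)$ is continuously differentiable, convex and strictly increasing, with $g(0)=0$.

The inverse demand $P$ is continuous and strictly decreasing on a bounded interval $[0,Q_{\max}]$, with $P(Q_{\max})=0$. We say explicitly when $P$ is concave.

A *schedule* is a random variable $S$ with finitely many values in $[0,W)$. It gives the unlicensed bandwidth held by the incumbent at a random time. With $x$ customers at the incumbent and $w$ on WiFi, the average congestion costs are

$$\ell(x)=\mathbb E\,g\Big(\frac{x}{B+S}\Big),\qquad h(w)=\mathbb E\,g\Big(\frac{w}{W-S}\Big).$$

The *duty cycle* $(\alpha,\beta)$ of [1] has $S=\beta W$ with probability $\alpha$ and $S=0$ otherwise. A *static split* is a constant $S=s$. The split $s=0$ is the market without LTE-U. We also allow $s=W$, in which case WiFi serves nobody and the incumbent is a monopolist.

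As in [1, Lemma IV.1] and [4], competition among the entrants drives their price to zero. If $Q$ customers are served in total, the delivered price is $d=P(Q)$ and the Wardrop conditions put $w_S(d)=h^{-1}(d)$ of them on WiFi. The incumbent's customer mass and revenue are

$$x_S(Q)=\big(Q-w_S(P(Q))\big)_+,\qquad R_S(Q)=x_S(Q)\big[P(Q)-\ell(x_S(Q))\big].$$

The bracket is its announced price $p$, so choosing a price amounts to choosing $Q$. An *equilibrium* is a maximizer of $R_S$. One always exists, and every equilibrium has $x,p>0$ and $0<Q<Q_{\max}$. Customer surplus and social welfare are

$$CS(Q)=\int_0^Q P(q)\,dq-QP(Q),\qquad SW=CS(Q)+R_S(Q).$$

Customer surplus is strictly increasing in $Q$. We write $SW^{\rm st}$ for the largest welfare over all static splits $s\in[0,W]$ and all their equilibria.

## III. Competition with a Static Split

We begin with two facts that hold for every $g$ and $P$.

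**Lemma III.1.**

1. *If $0\le s<s'\le W$, then every equilibrium under $s'$ serves at most as many customers as every equilibrium under $s$.*
2. *The equilibrium revenue under any schedule is at least the equilibrium revenue without LTE-U.*

The proof is in Appendix A. Thus moving bandwidth to the incumbent permanently never helps customers. Any gain in customer surplus from LTE-U must come from switching.

## IV. When Static Splits Dominate

Define $\varphi:[0,\infty)\to[0,\infty)$ by

$$\varphi(g(u))=u\,g'(u).$$

This is the congestion externality of a customer, written as a function of the congestion that the customer experiences.

**Theorem IV.1.** *For a given $g$, the following are equivalent.*

1. *$\varphi$ is convex.*
2. *For all $B,W,P$ and every equilibrium of a nonconstant schedule, there is a static split $s\in(0,W)$ all of whose equilibria give strictly more revenue and at least as much customer surplus.*
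3. *For all $B,W$, all concave $P$, and every equilibrium of a duty cycle with $\alpha=1/2$, some equilibrium of a static split gives at least as much revenue and at least as much customer surplus.*

The proof is in Appendix B. Compare a schedule with the split that gives WiFi the same congestion at the equilibrium load. If $\varphi$ is convex, WiFi congestion rises more slowly under the split, so the incumbent gains less from shedding customers. If $\varphi$ is not convex, switching can flatten the WiFi congestion curve and hold the price down.

Combining the theorem with Lemma III.1 gives the following.

**Corollary IV.1.** *If $\varphi$ is convex, no schedule gives welfare above $SW^{\rm st}$. Moreover, no nonzero schedule gives more customer surplus than any equilibrium without LTE-U.*

For twice differentiable $g$ we have $\varphi'(g(u))=1+ug''(u)/g'(u)$. The condition therefore says that $ug''/g'$ is nondecreasing. It holds for powers $u^r$ with $r\ge1$, for polynomials with nonnegative coefficients, and for $e^u-1$.

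It fails for every nonlinear $g$ with bounded slope. For such $g$ we have $\varphi(y)\ge y$ and $\varphi(y)/y\to1$ as $y\to\infty$. Convexity would make $\varphi(y)/y$ nondecreasing, forcing $\varphi(y)=y$ and hence a linear $g$.

## V. The Value of a Duty Cycle

We now allow every $g$. Let

$$\kappa=\frac{\sqrt{21}}{9}\exp\Big(-\frac1{\sqrt3}\arctan\frac1{\sqrt{27}}\Big)=0.4562\ldots$$

**Theorem V.1.** *If $P$ is concave, every equilibrium of every schedule satisfies $SW\le(1+\kappa)\,SW^{\rm st}$.*

The proof is in Appendix C. The bound cannot be improved.

**Theorem V.2.** *For every $\varepsilon>0$ there are $B,W,g$, a concave $P$, and a duty cycle with $\alpha<\varepsilon$, all of whose equilibria satisfy $SW>(1+\kappa-\varepsilon)\,SW^{\rm st}$.*

The proof is in Appendix D. It uses congestion with a sharp threshold and short bursts that cover almost the whole band.

The constant has a simple origin. Write $D=P^{-1}$. In these markets, a static split that leads to delivered price $d$ yields revenue close to $d^2|D'(d)|$. The extremal demand makes customer surplus plus this revenue constant over a range of prices. This requirement is the Euler equation $d^2Y''+Y=0$ with $D=Y'$, and its oscillating solutions produce the arctangent.

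Concavity of demand cannot be dropped.

**Theorem V.3.** *If $P$ need not be concave, the ratio $SW/SW^{\rm st}$ is unbounded over markets and duty cycles, even at the worst equilibrium of the duty cycle.*

The proof is also in Appendix D.

## VI. Numerical Results

A small example shows the effect on customers. Take $g(u)=(u-1)_+$, $B=2$, $W=1$, and a mass $1.2$ of customers who each value service at $1$. The incumbent is never congested, so it maximizes $(1.2-w)h(w)$ and its announced price equals the delivered price.

Under the duty cycle $\alpha=0.1$, $\beta=0.5$,

$$h(w)=0.1(2w-1)_++0.9(w-1)_+.$$

The best revenue with $w\le1$ is $0.0245$, at $w=0.85$. The best with $w\ge1$ is below $0.0233$. The table compares the outcome with no LTE-U and with the split of equal average bandwidth.

| Policy | Price | Incumbent's customers | Revenue | $CS$ | $SW$ |
|---|---|---|---|---|---|
| No LTE-U | 0.100 | 0.100 | 0.0100 | 1.080 | 1.090 |
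| Static split $s=0.05$ | 0.132 | 0.125 | 0.0164 | 1.042 | 1.059 |
| Duty cycle | 0.070 | 0.350 | 0.0245 | 1.116 | 1.141 |

The duty cycle improves on both alternatives for the incumbent and for customers. By Lemma D.1, the strict comparisons persist for nearby smooth, strictly increasing $g$ and strictly decreasing concave $P$. There the lower price also means that more customers are served. Hence the claims in [1, Thms. IV.1 and IV.2] that LTE-U raises the price, reduces the number of customers served and lowers customer surplus need a restriction on $g$.

## VII. Conclusion

We compared sharing in time with sharing in frequency when one incumbent faces competitive WiFi entrants. Static splits dominate in every market exactly when $ug'(u)$ is convex in $g(u)$. For general convex congestion and concave demand, a duty cycle can raise welfare over the best split by up to about $45.6\%$, and no schedule can do more. The cases of a single entrant, several incumbents and unequal spectral efficiencies remain open.

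## Appendix A: Proof of Lemma III.1

Throughout the appendices, let $k(u)=ug(u)$ and $c=k'$. The function $c$ is strictly increasing.

For part 1 we use the standard decreasing-differences argument. Under a split $t$, put

$$v=g^{-1}(P(Q)),\qquad u=v-\frac{Cv-Q}{B+t}.$$

When $u>0$, we have $R_t(Q)=(B+t)\,[u\,g(v)-k(u)]$, and so

$$\frac{\partial R_t(Q)}{\partial t}=k(v)-k(u)-c(u)(v-u)=\int_u^v\big(c(r)-c(u)\big)\,dr.$$

For $0<u<v$, this is strictly increasing in $v$ and strictly decreasing in $u$. As $Q$ increases, $v$ falls and $u$ rises.

Suppose that $Q$ is an equilibrium under $s$ and $Q'>Q$ is one under $s'$. Then $0<u<v$ at both quantities for every $t\in[s,s']$. Indeed, $u>0$ at $(s,Q)$, and this persists as $t$ or $Q$ increases. Also $u<v$ at $(s',Q')$, and this condition is independent of $t$ and persists as the quantity decreases. Integrating over $t$ gives

$$R_{s'}(Q)-R_s(Q)>R_{s'}(Q')-R_s(Q').$$

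This contradicts the optimality of $Q$ and $Q'$.

For part 2, let $Q_0$ be an equilibrium without LTE-U, at which the incumbent serves $x_0$. Since $h(w)\ge g(w/W)$, we have $x_S(Q_0)\ge x_0$. By continuity, some $Q\le Q_0$ has $x_S(Q)=x_0$. There $P(Q)\ge P(Q_0)$ and $\ell(x_0)\le g(x_0/B)$, so revenue is at least as high. ∎

## Appendix B: Proof of Theorem IV.1

Statement 2 implies statement 3. We prove the other two implications.

**Statement 1 implies statement 2.** Let $Q$ be an equilibrium of a nonconstant $S$, with customer masses $x$ and $w$. Choose $s$ so that $g(w/(W-s))=h(w)$. The left side is strictly convex and increasing in $s$, and tends to infinity as $s\to W$. Hence $\mathbb ES<s<W$ by Jensen's inequality. Also $x_s(Q)=x$.

Let $\nu=g^{-1}\circ h$. For $z>0$, convexity of $\varphi$ gives

$$z h'(z)=\mathbb E\,\varphi\Big(g\Big(\frac z{W-S}\Big)\Big)\ge\varphi(h(z))=\nu(z)\,g'(\nu(z)).$$

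Since $h'=g'(\nu)\nu'$, the ratio $\nu(z)/z$ is nondecreasing. Therefore $h(z)\ge g(z/(W-s))$ for $z\ge w$. It follows that

$$x_s(Q')\le x_S(Q')<x\qquad\text{for }Q'<Q.\tag{1}$$

Next let $\Delta(z)=z\ell(z)-zg(z/(B+s))$. For $z>0$, the function

$$c(z/b)=g(z/b)+\varphi(g(z/b))$$

is convex and strictly decreasing in $b$. Hence

$$\Delta'(z)=\mathbb E\,c\Big(\frac z{B+S}\Big)-c\Big(\frac z{B+s}\Big)>0.$$

In particular, $R_s(Q)=R_S(Q)+\Delta(x)>R_S(Q)>0$.

Take $Q'<Q$ with $x'=x_s(Q')>0$. By (1), some $Q''\le Q'$ has $x_S(Q'')=x'$. Then

$$R_s(Q')\le R_S(Q'')+\Delta(x')<R_S(Q)+\Delta(x)=R_s(Q).$$

So every equilibrium under $s$ serves at least $Q$ customers and earns more than $R_S(Q)$.

**Statement 3 implies statement 1.** Suppose that $\varphi$ is not convex. By continuity, there are $0<v_1<v_2$ such that $d=(g(v_1)+g(v_2))/2$ satisfies

$$\tfrac12\big[v_1g'(v_1)+v_2g'(v_2)\big]<\varphi(d).$$

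Use the duty cycle $\alpha=1/2$, $\beta=1-v_1/v_2$. Its WiFi load at delivered price $t$ is $W\sigma(t)$, where $\sigma$ does not depend on $W$. We have $\sigma(d)=v_1$, and the last display gives $\sigma'(d)>v_1/\varphi(d)$. With $F(t)=t\sigma(t)$, choose $\theta$ so that

$$v_1\big(1+d/\varphi(d)\big)<\theta<F'(d).\tag{2}$$

For $W\theta<1/2$, define the concave demand $D=P^{-1}$ by

$$D(t)=\begin{cases}1+(d-t)/(2d),&t\le d,\\ 1-(1-W\theta)(t-d)/d,&t\ge d,\end{cases}$$

up to its zero, which is below $3d$. Where the incumbent has customers, its revenue as a function of $t$ is

$$tD(t)-t\,w_S(t)-x\ell(x).$$

For $t<d$ we have $(tD)'\ge1/2$. Concavity of $w_S$ gives $(tw_S)'\le2w_S\le2Wg^{-1}(d)$, and $x\ell(x)$ decreases in $t$. So for small $W$, revenue is strictly increasing on $(0,d]$ under the duty cycle and under every split, whatever $B$ is.

For $t>d$,

$$(tD-WF)'\le W\big(\theta-F'(t)\big)-(t-d)/d.$$

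By (2) and continuity of $F'\ge0$, for small $W$ the right side is bounded above by a negative constant. Fix such a $W$ and let $B\to\infty$. On $t\ge d$, the term $x\ell(x)$ and its derivative tend to zero uniformly. For large $B$, the duty cycle therefore has the unique equilibrium $t=d$, with revenue $d(1-Wv_1)-o(1)$.

A static equilibrium with at least as much customer surplus must also have $t=d$. If it has at least as much revenue, its WiFi load satisfies $w\le Wv_1+o(1)$. Under a split, $w_s'(d)=w/\varphi(d)$. The right derivative of revenue at $d$ is thus at least

$$W\theta-w\big(1+d/\varphi(d)\big),$$

which is positive for large $B$ by (2). This contradicts optimality, so statement 3 fails. ∎

## Appendix C: Proof of Theorem V.1

We first show that a duty cycle pays a congestion cost tied to its revenue. We then bound the welfare available at each quantity using the whole family of static splits.

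### Step 1: An auxiliary function

Let $\omega=\sqrt3/2$ and

$$Y(d)=\frac{\sqrt{3d}}9\Big[\cos(\omega\ln3d)+3\sqrt3\,\sin(\omega\ln 3d)\Big].$$

Then $d^2Y''+Y=0$, $Y(1/3)=1/9$ and $Y'(1/3)=5/3$. The largest zero of $Y$ below $1/3$ is

$$a=\frac13\exp\Big(-\frac2{\sqrt3}\arctan\frac1{\sqrt{27}}\Big),$$

and $aY'(a)=\kappa$. On $[a,1/3]$ the function $Y$ is concave and increasing. Define $\zeta$ on $[0,1/9]$ by $\zeta(Y(d))=dY'(d)-Y(d)$. Then

$$\zeta'(y)=-\frac y{y+\zeta(y)},\qquad \zeta(1/9)=\frac49,\qquad \zeta(y)\le\zeta(0)=\kappa\le y+\zeta(y).\tag{3}$$

The last inequality holds because $-1<\zeta'\le0$.

### Step 2: Normalization and basic estimates

Write $V=CS$, and let $\pi(Q)$ and $\pi_-(Q)$ be the right and left derivatives of $-P$. Put

$$K(Q)=Qg(Q/C),\qquad \bar p(Q)=P(Q)-g(Q/C),\qquad U(Q)=V(Q)+Q\bar p(Q).$$

Thus $U(Q)=\int_0^QP-K(Q)$ is the welfare from serving $Q$ customers on the pooled band. It is concave, and $K'(Cu)=c(u)$.

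At any equilibrium, the one-sided derivatives of $R_S$ have the form

$$\big(d-(x\ell)'\big)\Big(1+\frac{\pi}{h'(w)}\Big)-x\pi,$$

with $\pi_-$ in place of $\pi$ on the left, and with $1/h'=0$ when $s=W$. Since $(x\ell)'\ge\ell$, optimality gives

$$d-(x\ell)'\le x\,\pi(Q),\qquad x\le\frac p{\pi_-(Q)}+\frac p{h'(w)}.\tag{4}$$

Rescale so that $SW^{\rm st}=1$ and the unique equilibrium under $s=W$ is $Q=1$. Define

$$m=P(1)-K'(1),\qquad \rho=K'(1)-K(1),\qquad N(Q)=K(Q)-K(1)-K'(1)(Q-1).$$

Convexity gives $N\ge0$ and $\rho\ge K(1)$. Monopoly optimality gives $0<m\le\pi(1)$. Also

$$U(1)=V(1)+m+\rho\le1,$$

and $U\le1$ on $[0,1]$.

For $Q\ge1$ we have $P(Q)-K'(1)\le m(2-Q)$ and $V'(Q)\ge mQ$ almost everywhere. Integrating from $1$ gives

$$U(Q)+N(Q)\le1+\frac m2\big[1-(2-Q)^2\big],\tag{5}$$

$$U(Q)+N(Q)-\frac{V(Q)}5\le1+m\int_1^Q\Big(2-\frac{6q}5\Big)dq\le1+\frac{4m}{15}.\tag{6}$$

Convexity of $g$ gives $K(Q)\ge Q[K(1)+\rho(Q-1)]$, that is, $N(Q)\ge\rho(Q-1)^2$. Hence for $Q\ge1$, by Cauchy–Schwarz,

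$$K(Q)\le\rho+2\rho(Q-1)+N(Q)\le\big(\sqrt\rho+\sqrt{N(Q)}\big)^2\le\frac{23}4\Big(\frac{4\rho}{15}+\frac{N(Q)}2\Big).\tag{7}$$

Suppose, for a contradiction, that a schedule has an equilibrium $Q_1$ with revenue $R_1$ and welfare $SW_1>1+\kappa>1.45$. Let

$$L=x\ell(x)+wh(w)=Q_1P(Q_1)-R_1$$

be its total congestion cost, and put $H=L-K(Q_1)$. Convexity of $k$, applied in each state of the schedule, gives $H\ge0$. Thus $\bar p\ge0$ on $[0,Q_1]$, and $U(Q_1)=SW_1+H>1.45$.

Now (5) gives $m>0.9$ and $Q_1>5/3$. It follows that $V(1),\rho<0.1$ and $K'(1)\le2\rho<0.2$. Since $0<P(Q_1)\le K'(1)+m(2-Q_1)$, we obtain

$$Q_1<\frac{20}9,\qquad mQ_1^2>\frac52,\qquad \frac{P(Q_1)}{mQ_1}<\frac13.\tag{8}$$

### Step 3: The congestion cost of the schedule

Let $X=H+K(Q_1)/6$, so that

$$SW_1=U(Q_1)+K(Q_1)/6-X.\tag{9}$$

We claim that

$$R_1<1/10\qquad\text{and}\qquad X\ge R_1/2.\tag{10}$$

Put $t=x/Q_1$. In a given state, let

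$$u=\frac x{B+S},\qquad v=\frac w{W-S},\qquad \Delta=g(v)-g(u),\qquad \eta=\frac{g'(v)}{W-S}.$$

Then $\mathbb E\Delta=p$ and $\mathbb E\eta=h'(w)$.

Suppose $v>u$ in this state. Convexity gives $g(Q_1/C)\le g(u)+(W-S)\Delta/C$. Therefore

$$xg(u)+wg(v)-K(Q_1)\ge\Delta\,(W-S)(v-u)\,\frac{B+S}C\ge\frac{t\Delta^2}\eta.$$

The last step uses $v-u\ge\Delta/g'(v)$ and $(B+S)/C=x/(Cu)\ge t$. In the other states the left side is nonnegative. Cauchy–Schwarz, (4) and $\pi_-(Q_1)\ge m$ now give

$$H\ge t\,\mathbb E\frac{\Delta_+^2}\eta\ge\frac{tp^2}{h'(w)}\ge R_1\Big(t-\frac p{mQ_1}\Big).$$

Also $L\ge wp=R_1(1-t)/t$. Since $6X=5H+L$,

$$\frac{6X}{R_1}\ge5t+\frac1t-1-\frac{5p}{mQ_1}.\tag{11}$$

By (5), (7) and $m+\rho\le1$, we have $U(Q_1)+K(Q_1)/6\le3/2$. So (9) gives $6X<0.3$. By (8), the right side of (11) is at least $2\sqrt5-8/3>1.8$. Hence $R_1<1/6$.

Next, (8) also gives

$$\frac{5p}{mQ_1}=\frac{5R_1}{t\,mQ_1^2}\le\frac{2R_1}t.$$

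Substituting in (11) and minimizing over $t$ yields

$$6X\ge R_1\big(2\sqrt{5-10R_1}-1\big).$$

The right side is increasing in $R_1$ on $[0,1/6]$ and equals $0.3$ at $R_1=1/10$. Therefore $R_1<1/10$, and then $6X\ge3R_1$. This proves (10).

### Step 4: Constraints from the static splits

Let $Q_0$ be an equilibrium without LTE-U, with revenue $R_0$. Lemma III.1 gives $Q_0\ge1$ and $R_0\le R_1<1/10$. Put $Q_b=\min(Q_0,Q_1)$ and $y(Q)=1-V(Q)$.

Fix $Q\in[1,Q_b]$. The splits that have an equilibrium at least $Q$ form a closed set containing $0$. Those that have an equilibrium at most $Q$ form a closed set containing $W$. These sets cover $[0,W]$, so they intersect. Thus some split $s$ has equilibria $Q'\le Q\le Q''$. If $Q=Q_0$, take $s=0$ and $Q'=Q''=Q_0$.

The revenue under $s$ is at most $1-V(Q'')\le y(Q)$. From now on, let $x$ be the incumbent's mass at $Q'$, and put $u=x/(B+s)$ and $v=g^{-1}(P(Q'))$. The price is positive, so $u<v$ and $Cu\le Q'\le Q$. In particular, the price is at least $\bar p(Q)$. Together with (4), this gives

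$$0\le x\bar p(Q)\le y(Q),\qquad P(Q)-c(u)\le x\pi(Q).\tag{12}$$

When $Q=Q_0$ we also have $x\bar p(Q)\le R_0$.

Since $P(Q')\ge P(Q_1)\ge g(Q_1/C)$, we have $v\ge Q_1/C$. The identity $C=x/u+(Q'-x)/v$ then gives

$$Cu\le\frac{Q_1x}{x+Q_1-Q}.\tag{13}$$

Now assume that $y(Q)\le1/9$ or $Q=Q_0$. We claim that

$$Q>\frac32,\qquad Q\bar p(Q)>0.45,\qquad c(u)\le K'(2Q-Q_1).\tag{14}$$

In both cases $r=x\bar p(Q)$ is at most $\min(y(Q),1/9)$. The quantity $P(Q)-K'(Q)$ is at most $\bar p(Q)$, and by (12) it is at most $x\pi(Q)$. Concavity of $P$ therefore gives

$$U(Q_1)-U(Q)\le\frac{(P(Q)-K'(Q))_+^2}{2\pi(Q)}\le\frac r2.$$

So $U(Q)>1.45-r/2>11/8$, and (5) forces $Q>3/2$. Moreover,

$$Q\bar p(Q)=U(Q)-1+y(Q)>0.45.$$

Thus $x/Q=r/(Q\bar p(Q))<1/4$, and $Q-x>9/8>Q_1/2$ by (8). Now (13) gives

$$Q_1-Cu\ge\frac{Q_1(Q_1-Q)}{x+Q_1-Q}\ge2(Q_1-Q).$$

This completes (14).

### Step 5: Integration

Let $Q_a$ be the largest point of $[1,Q_b]$ with $V\le8/9$. Either $V(Q_a)=8/9$ or $Q_a=Q_b$. In both cases $Q_a>3/2$, by (14) or by $Q_1>5/3$. Define

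$$I=\frac{4\rho}{15}+N(Q_a),\qquad j(Q)=K'(Q)-K'(2Q-Q_1)\ge0\quad(Q_a\le Q\le Q_1).$$

By (6) and $m\le1-\rho$, we have $U(Q_a)\le13/9-I$. We show that

$$U(Q_b)\le1+\kappa-\frac{31}{32}\Big(I+\int_{Q_a}^{Q_b}j\Big).\tag{15}$$

This is immediate if $Q_a=Q_b$. Otherwise $0\le y\le1/9$ on $[Q_a,Q_b]$. Put $z=U-1$, so that $y+z=Q\bar p$. By (12) and (14), almost everywhere on this interval,

$$z'=P-K'\le x\pi-j\le\frac y{y+z}\,V'-j.$$

For $e=z-\zeta(y)$, equation (3) now gives

$$e'\le-\mu e-j,\qquad \mu=\frac{y\,V'}{(y+z)(y+\zeta(y))}.$$

Both factors in the denominator exceed $0.45$. Hence $\mu\ge0$ and

$$\int_{Q_a}^{Q_b}\mu\le5\int_0^{1/9}y\,dy<\frac1{32}.$$

Since $e(Q_a)\le-I$, multiplying by the integrating factor gives

$$e(Q_b)\le-\frac{31}{32}\Big(I+\int_{Q_a}^{Q_b}j\Big).$$

As $\zeta\le\kappa$, this proves (15).

If $Q_0<Q_1$, take $x$ and $u$ from the equilibrium $Q_0$. By (14), $c(u)\le K'(2Q-Q_1)$ for all $Q\in[Q_0,Q_1]$. By (12) and $c(u)\ge g(u)$,

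$$\int_{Q_0}^{Q_1}\big(P-c(u)\big)\le\frac{(P(Q_0)-c(u))_+^2}{2\pi(Q_0)}\le\frac{R_0}2.$$

Hence $U(Q_1)-U(Q_0)\le R_0/2-\int_{Q_0}^{Q_1}j$. So in all cases,

$$U(Q_1)\le1+\kappa+\frac{R_0}2-\frac{31}{32}\Big(I+\int_{Q_a}^{Q_1}j\Big).$$

Finally,

$$\int_{Q_a}^{Q_1}j=\frac{N(Q_1)}2-N(Q_a)+\frac{N(2Q_a-Q_1)}2.$$

By (7), this gives

$$I+\int_{Q_a}^{Q_1}j\ge\frac{4\rho}{15}+\frac{N(Q_1)}2\ge\frac4{23}K(Q_1).$$

Since $\frac{31}{32}\cdot\frac4{23}>\frac16$, we conclude that

$$U(Q_1)+K(Q_1)/6\le1+\kappa+R_0/2\le1+\kappa+X,$$

using (10). By (9), $SW_1\le1+\kappa$, a contradiction. ∎

## Appendix D: Proofs of Theorems V.2 and V.3

We work with limits of admissible markets. Let $\Gamma$ be a bounded monotone demand curve in the $(Q,d)$ plane that joins the two axes, possibly with horizontal and vertical segments. It is a Hausdorff limit of graphs of admissible inverse demands. These can be chosen concave when $\Gamma$ is concave.

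**Lemma D.1.** *Consider markets whose demand curves converge to $\Gamma$. Suppose that the incumbent's congestion tends to zero uniformly over feasible customer masses, and that the WiFi loads converge locally uniformly on $d>0$ to a continuous function $w(d)$. Then every limit point of equilibria maximizes*

$$r(Q,d)=d\,(Q-w(d))_+$$

*on $\Gamma$. Along the corresponding subsequence, revenue and customer surplus converge to their values at that point.*

*Proof.* Revenue converges to $r$ uniformly when $d$ is bounded away from zero. Near $d=0$, both are at most $Qd+o(1)$ in absolute value. So convergence is uniform and $r$ is continuous, which gives the claims about maximizers and revenue. Customer surplus is the area under the demand curve above height $d$, and these areas converge. ∎

Both constructions use

$$g_n(u)=\frac1n\ln\frac{1+e^{n^2(u-1)}}{1+e^{-n^2}}$$

and a licensed bandwidth $B$ larger than the maximum demand. Then the incumbent's congestion is at most $g_n(1)\to0$. Also $g_n^{-1}(d)\to1$ for $d>0$. Hence, along a subsequence, any sequence of static splits has a constant limiting WiFi load $w\in[0,W]$.

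Given $A>0$, take $\alpha_n=AW(1-\beta_n)/n$. For fixed $n$, the difference $g_n(u)-nu$ is bounded. We can therefore let $\beta_n\to1$ fast enough that $\alpha_n\to0$ and

$$\alpha_n\,g_n\Big(\frac w{(1-\beta_n)W}\Big)\to Aw$$

uniformly in $w$. The average WiFi congestion then tends to $Aw$ for $w<W$, and to infinity for $w>W$. So these duty cycles have limiting WiFi load

$$w(d)=\min(d/A,\,W).\tag{16}$$

In both cases the convergence is locally uniform, because the loads are monotone and their limits are continuous.

**Proof of Theorem V.2.** Take $Y$ and $a$ from Appendix C, and put $\bar Q=Y'(a)>5/3$. Let $\Gamma$ consist of the segment $\{(Q,1):0\le Q\le1\}$ and the graph $Q=D(d)$, where

$$D(d)=\begin{cases}\bar Q,&0\le d\le a,\\ Y'(d),&a\le d\le1/3,\\ 2-d,&1/3\le d\le1.\end{cases}$$

On $[a,1/3]$ we have $|D'|=Y/d^2$. This increases from $0$ to $1$, since $dY'-2Y=\zeta(Y)-Y>0$. Hence $D$ is continuously differentiable and concave.

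The customer surplus at price $d$ is $[(2-d)^2-1]/2$ on $[1/3,1]$, and $1-Y(d)$ on $[a,1/3]$. The total area under $\Gamma$ is $1+a\bar Q=1+\kappa$. Set $W=\bar Q-\delta$ for a small $\delta>0$.

Under a limiting static split, the incumbent maximizes the concave function $d\,(D(d)-w)$. Its derivative is positive on $[0,a]$ and equals $-w\le0$ at $d=1$. So a maximizer has $d>a$ and zero derivative, and its revenue is $d^2|D'(d)|$. Welfare is therefore

$$1-Y(d)+Y(d)=1\quad\text{if }d\le\tfrac13,\qquad \frac{3-4d+3d^2}2\le1\quad\text{if }\tfrac13\le d\le1.$$

By Lemma D.1, $\limsup_n SW^{\rm st}\le1$.

Now use (16) with $A=4\delta$. Then

$$r(Q,d)=\max\{d(Q-d/A),\ d(Q-W),\ 0\}.$$

The second term is at most $\delta$. The first is at most $\delta\bar Q^2>\delta$, with equality only at $Q=\bar Q$ and $d=2\delta\bar Q$. This point lies on $\Gamma$ for small $\delta$, so it is the unique maximizer. There the WiFi load is $\bar Q/2$, and welfare is

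$$1+\kappa-d\,\bar Q/2=1+\kappa-\delta\bar Q^2.$$

Choosing $\delta$ small and then $n$ large proves the theorem. ∎

**Proof of Theorem V.3.** We perturb the familiar equal-revenue demand. For $0<\varepsilon<1/2$, let $W=1$ and

$$D(d)=1+\frac\varepsilon4+\frac1d\qquad(\varepsilon\le d\le1).$$

Complete $\Gamma$ with a vertical segment below $d=\varepsilon$ and a horizontal segment at $d=1$.

Under a limiting static split, revenue increases with $d$ on the vertical segment. On $[\varepsilon,1]$ it equals $1+d(1+\varepsilon/4-w)$, which also increases strictly. So the incumbent chooses $d=1$, and welfare is at most $2+\varepsilon/4$.

Use (16) with $A=2\varepsilon$. Any $d\ge2\varepsilon$ gives revenue at most $1+\varepsilon/4$, while $d=\varepsilon$ gives more than $1+\varepsilon/2$. Every maximizer thus has $d<2\varepsilon$, and customer surplus at least $\ln(1/(2\varepsilon))$. Apply Lemma D.1 and let $\varepsilon\to0$. ∎
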